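# Convergence of Model-Based Temporal Difference Learning with Search and Multi-Step Returns

Claude

*Autonomous unpublished manuscript*

***Abstract*— Model-Based Temporal Difference Learning for Control selects actions by searching a model and learns state values from real returns. We let the search depth and the return length follow arbitrary distributions with finite mean. We prove that the resulting algorithm converges on every finite episodic problem if and only if the two distributions are equal and geometric. The convergent algorithms use ordinary TD(λ). They also converge online, and their bound under model error does not depend on λ. Every other algorithm can oscillate forever with a poor policy, even with an exact model, a lookup table and a single decreasing learning rate.**

## I. Introduction

An agent that knows the dynamics of its environment need not store action values. It can learn state values by Temporal Difference Learning (TD-Learning) [1] and choose its actions by looking ahead. Van Hasselt and Wiering [2] proved that this method finds the optimal values when the agent looks one step ahead and learns from one-step returns.

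Game-playing programs rarely stay within that case. TD-Gammon combined one-step lookahead with TD(λ) [3], and TD-directed(λ) combines TD(λ) with deeper search [4]. A designer thus chooses two horizons, one for the search and one for the returns. We ask which choices preserve the guarantee of [2].

We answer this for all horizons with finite mean. The guarantee holds exactly when the agent learns from the λ-return and also searches for the best expected λ-return, with the same λ. The algorithm of [2] is the member λ = 0 of this family. In particular, the guarantee is lost for:

- one-step lookahead with TD(λ), for every $0<\lambda<1$;
- search of any fixed depth $h\ge2$ with TD(λ), including TD(0);
- search of depth $h$ with $n$-step returns, even if $h=n$, unless both equal one.

Section II defines the algorithms and discusses earlier work. Section III proves convergence for equal geometric horizons. Section IV constructs a counterexample for every other pair and ends with the main theorem.

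## II. Reinforcement Learning with Search

We consider a finite Markov Decision Process (MDP) $(S,A,R,T)$ with discount factor $\gamma$. Action $a$ in state $s$ leads to $s'$ with probability $T(s,a,s')$. Given the transition, the reward is drawn independently, with mean $R(s,a,s')$ and finite variance.

The MDP is *episodic* if every policy reaches a terminal state with probability one. Values and rewards are zero from then on. We assume throughout that $\gamma<1$, or that $\gamma=1$ and the MDP is episodic.

### A. Values and Returns

Let $V^*$ be the optimal value function and $V$ a table of estimates. The $n$-step return from time $t$ is

$$G_t^{(n)}=\sum_{i=0}^{n-1}\gamma^i r_{t+i}+\gamma^nV(s_{t+n}).$$

For a distribution $\omega$ on $\{1,2,\dots\}$, the *$\omega$-return* is $G_t^\omega=\sum_n\omega_nG_t^{(n)}$. A *horizon* is such a distribution with finite mean. It is *geometric* if $\omega_n=(1-\lambda)\lambda^{n-1}$ for some $\lambda\in[0,1)$, and then $G^\omega$ is the λ-return.

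### B. Learning the Values

Let $\nu$ be the horizon of the returns. Episodes start from a fixed distribution with full support. After episode $k$, the agent performs

$$V_{k+1}(s)=V_k(s)+\alpha_k\sum_{t:\,s_t=s}\big(G_t^\nu-V_k(s)\big).\tag{1}$$

The returns are computed from $V_k$, and the learning rates $\alpha_k>0$ are deterministic.

For geometric $\nu$ we also consider online TD(λ):

$$V_{t+1}=V_t+\delta_te_t,\qquad e_t=\gamma\lambda e_{t-1}+\alpha_t.\tag{2}$$

Here $\delta_t=r_t+\gamma V_t(s_t')-V_t(s_t)$, and $s'_t$ is the successor of $s_t$. The vector $\alpha_t$ is zero outside $s_t$. Its entry $\alpha_t(s_t)\in[0,1]$ may depend on the past $P_t$ up to the arrival in $s_t$. The trace is cleared at the start and between episodes.

### C. Selecting Actions

Let $\mu$ be the horizon of the search. The *search value* of an action is

$$Q(s,a)=\sup E\{G_0^\mu\mid s_0=s,\ a_0=a\},$$

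where the supremum is over all plans for the later actions. If $\mu$ is concentrated on $h$, this is exhaustive search of depth $h$ with $V$ at the leaves. An action is *greedy* if it maximizes $Q(s,\cdot)$. The agent searches afresh in every state.

With update (1), episode $k$ follows a stationary policy $\pi_k$. In each state, this policy is greedy for $V_k$ with probability at least $1-\epsilon_k$.

### D. Earlier Work on Search and TD-Learning

Search with a geometric horizon is the κ-greedy step of Efroni et al. [5]. They proved the contraction property (4) below and analyzed synchronous iterations based on it. They also gave an online algorithm with two time scales and a separate policy update [6]. Bhardwaj et al. use geometric weights in model predictive control [7]. Section III shows that a single table, updated by plain TD(λ), suffices.

For fixed-depth search, Efroni et al. showed that one synchronous iteration need not contract [8]. This does not decide what the learning process does in the limit. Winnicki and Srikant proved convergence when the search is deep enough relative to $\gamma$ and the returns bootstrap from search values [9]. Targets of that kind, which also occur in TDLeaf [4], are outside update (1).

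For one-step lookahead, Tsitsiklis proved convergence of TD(λ) control with synchronous updates [10]. Counterexamples with nonuniform updates are known for Monte Carlo returns [11]–[13]. The closest to ours is that of Chen [13], who finds an attracting periodic orbit under a common learning rate. The form of our probability guarantee follows that work. To our knowledge, no classification of the pairs $(\mu,\nu)$ has been given before.

The role of the geometric law is related to Strotz's observation that only exponential discounting gives time-consistent plans [14]. Time consistency alone is not enough here, since the two horizons must also agree.

## III. Convergence

In this section $\mu=\nu$ is geometric with parameter $\lambda$.

There are weights $w(s)\ge1$ and a number $\bar\gamma<1$ such that $\gamma\sum_{s'}T(s,a,s')w(s')\le\bar\gamma w(s)$ for all $s,a$, where the sum is over nonterminal states. For $\gamma<1$, take $w=1$ and $\bar\gamma=\gamma$. For $\gamma=1$, let $w(s)$ be the largest expected time to termination from $s$ [11]. We write $\|V\|=\max_s|V(s)|/w(s)$, and $C$ denotes constants.

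### A. W Values

The λ-return equals

$$\sum_{t\ge0}(\gamma\lambda)^t\big(r_t+\gamma(1-\lambda)V(s_{t+1})\big).$$

The search therefore solves an auxiliary MDP with discount factor $\gamma\lambda$. Its optimal values $W$ satisfy

$$W(s)=\max_aQ(s,a),\qquad Q(s,a)=\sum_{s'}T(s,a,s')\big(R(s,a,s')+\gamma U(s')\big),\tag{3}$$

where $U=(1-\lambda)V+\lambda W$. For two tables $V$ and $V'$, (3) gives

$$\|W-W'\|\le\bar\gamma(1-\lambda)\|V-V'\|+\bar\gamma\lambda\|W-W'\|.$$

Hence

$$\|W-W'\|\le\kappa\|V-V'\|,\qquad\kappa=\frac{\bar\gamma(1-\lambda)}{1-\bar\gamma\lambda}<1.\tag{4}$$

If $V=V^*$, then $W=V^*$. We will show that TD(λ) moves $V$ toward $W$, up to errors whose sums are small. Two deterministic lemmas handle such errors.

*Lemma 1:* Let $x_{t+1}=x_t+\alpha_t(f_t-x_t)+\xi_t$ for $t_0\le t<t_1$, where $\alpha_t\in[0,1]$ and every $f_t$ lies in a closed interval $I$. Suppose that for all these $t$,

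$$\Big|\sum_{j=t}^{t_1-1}\xi_j\Big|\le\varepsilon+\varepsilon'\sum_{j=t}^{t_1-1}\alpha_j.$$

Then

$$\operatorname{dist}(x_{t_1},I)\le\operatorname{dist}(x_{t_0},I)\prod_{t=t_0}^{t_1-1}(1-\alpha_t)+\varepsilon+\varepsilon'.$$

*Proof:* Put $p_t=\prod_{t<j<t_1}(1-\alpha_j)$. Then

$$x_{t_1}=p_{t_0-1}x_{t_0}+\sum_t\alpha_tp_tf_t+\sum_tp_t\xi_t,$$

and the first two terms form a convex combination. Since $p_j$ increases to one, we can write $p_j=\sum_{t=t_0}^jd_t$ with $d_t\ge0$ and $\sum_t d_t=1$. The last term equals $\sum_td_t\sum_{j\ge t}\xi_j$. Its absolute value is at most $\varepsilon+\varepsilon'\sum_j\alpha_jp_j\le\varepsilon+\varepsilon'$. ■

*Lemma 2:* Suppose that

$$V_{t+1}(s)=V_t(s)+\alpha_t(s)\big(W_t(s)-V_t(s)\big)+\xi_t(s),$$

where $\alpha_t(s)\in[0,1]$ for large $t$, $\sum_t\alpha_t(s)=\infty$, and $\|W_t-V^*\|\le\kappa\|V_t-V^*\|$ with $\kappa<1$. Put $B_t=1+\max_{j\le t}\|V_j-V^*\|$ and let $\eta\ge0$. Suppose that for each $\varepsilon>0$ there is a $t_0$ such that

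$$\Big|\sum_{j=t}^{t'-1}\xi_j(s)\Big|\le\varepsilon B_{t'}+(\varepsilon B_{t'}+\eta)\sum_{j=t}^{t'-1}\alpha_j(s)\tag{5}$$

for all $s$ and all $t_0\le t<t'$. Then $\limsup\|V_t-V^*\|\le\eta/(1-\kappa)$.

*Proof:* Choose $\varepsilon$ with $\kappa+2\varepsilon<1$. Lemma 1, applied to each state from a large $t_0$, gives $B_t\le1+B_{t_0}+(\kappa+2\varepsilon)B_t+\eta$. So $B_t$ has a finite limit $B_\infty$.

Let $\ell=\limsup\|V_t-V^*\|$. Applying Lemma 1 from a late starting time gives $\ell\le\kappa(\ell+\varepsilon)+2\varepsilon B_\infty+\eta$ for every $\varepsilon>0$. ■

We call a sequence *negligible* if it satisfies (5) with $\eta=0$. Martingale differences $\xi_t$ with conditional variance at most $CB_t^2v_t$ are negligible with probability one when $\sum v_t<\infty$. Indeed, $\sum\xi_t/B_t$ then converges, and summation by parts gives (5) because $B_t$ is nondecreasing.

*Theorem 1:* Let $V$ be updated by (2), and let the search have the geometric horizon with the same $\lambda\in[0,1)$. Assume that with probability one:

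1) $\sum_t\alpha_t(s)=\infty$ and $\sum_t\alpha_t(s)^2<\infty$ for every nonterminal $s$.
2) $E\{W_t(s_t)-Q_t(s_t,a_t)\mid P_t\}\le\epsilon_t(1+\|V_t\|)$, where $\epsilon_t\to0$.

Then $V_t\to V^*$ with probability one, and eventually every greedy action is optimal.

*Proof:* Put $D_t=W_t-V_t$ and

$$F_t=r_t+\gamma U_t(s'_t)-W_t(s_t)=\delta_t+\gamma\lambda D_t(s'_t)-D_t(s_t).$$

By (3) and assumption 2, $b_t=E\{F_t\mid P_t\}$ satisfies $|b_t|\le C\epsilon_tB_t$. The conditional variance of $F_t$ is at most $CB_t^2$.

We have $\gamma\lambda D_t(s'_t)e_t=D_t(s_{t+1})(e_{t+1}-\alpha_{t+1})$. At the end of an episode both sides are zero. With $h_t=D_t(s_t)(e_t-\alpha_t)$, it follows that

$$\begin{aligned}\delta_te_t={}&D_t(s_t)\alpha_t+(F_t-b_t)e_t+b_te_t+(h_t-h_{t+1})\\&+(D_{t+1}-D_t)(s_{t+1})\,(e_{t+1}-\alpha_{t+1}).\end{aligned}\tag{6}$$

The first term is the update of Lemma 2. We show that the other four are negligible. The trace is bounded by the convolution of the learning rates with a geometric sequence, so $\sum_t\|e_t\|^2<\infty$.

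The second term is a martingale difference of the kind just discussed. The third is negligible because $\epsilon_t\to0$ and

$$\sum_{j=t}^{t'-1}e_j(s)\le\frac{e_{t-1}(s)+\sum_{j=t}^{t'-1}\alpha_j(s)}{1-\gamma\lambda}.\tag{7}$$

The fourth telescopes, and $\|h_t\|\le CB_t\|e_t\|$.

By (4), the fifth has norm at most $C|\delta_t|\,\|e_t\|^2$. Since $E\{|\delta_t|\mid P_t\}\le CB_t$, the nonnegative terms $|\delta_t|\,\|e_t\|^2/B_t$ have summable conditional means. They are therefore summable with probability one, so the fifth term is negligible too.

Lemma 2 gives $V_t\to V^*$. By (3) and (4), the search values converge to the optimal action values, which proves the last claim. ■

For $\lambda=0$ this recovers the result of [2]. Assumption 2 allows vanishing exploration. It also allows the search to be truncated at a depth that tends to infinity, however slowly.

*Theorem 2:* In an episodic MDP, let $V$ be updated by (1) with $\mu=\nu$ geometric. If $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ and $\epsilon_k\to0$, then $V_k\to V^*$ with probability one.

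*Proof:* Let $n_k(s)$ be the expected number of visits to $s$ in episode $k$. It is bounded above and bounded away from zero. By the Markov property, the conditional mean of the update is

$$\alpha_kn_k(s)\big(E\{G_0^\nu\mid s_0=s,\pi_k\}-V_k(s)\big).\tag{8}$$

The expectation in (8) is the value of $\pi_k$ in the auxiliary MDP, so it is within $C\epsilon_kB_k$ of $W_k(s)$. Episode lengths have uniformly geometric tails, so the update has conditional variance at most $C\alpha_k^2B_k^2$. Lemma 2 applies with learning rates $\alpha_kn_k(s)$ and $\eta=0$. ■

### B. Including Model Errors

A larger $\lambda$ makes the agent look further into its model. This does not worsen the bound on the effect of a model error.

*Theorem 3:* Let $\gamma<1$. In Theorem 1, let $Q_t$, $W_t$ and $U_t$ be computed in another MDP with the same states and actions. Suppose that for all large $t$, the sum in (3) with $U=U_t$ differs between the two MDPs by at most $\eta_0$ for all $s,a$. Then with probability one,

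$$\limsup_t\|V_t-V^*\|\le\frac{2\eta_0}{1-\gamma}.$$

*Proof:* Identity (6) still holds, now with $|b_t|\le\eta_0+C\epsilon_tB_t$. By (7), this contributes $\eta_0/(1-\gamma\lambda)$ to $\eta$ in (5). By (3), $W_t$ is within $\eta_0/(1-\gamma\lambda)$ of its counterpart in the true MDP. Moving that difference into $\xi_t$ contributes the same amount again. The claim follows from Lemma 2, because $1-\kappa=(1-\gamma)/(1-\gamma\lambda)$. ■

## IV. A Failure of Convergence for All Other Horizons

*Theorem 4:* Let $\mu$ and $\nu$ be horizons that are not one and the same geometric distribution. Then there are an episodic MDP with two actions and deterministic rewards in $[-1,0]$, a start distribution with full support, initial values $V_0$ and a number $\gamma_0<1$ with the following property.

For every $\delta>0$ there is a $\sigma>0$ such that, whenever

$$\gamma_0\le\gamma\le1,\qquad\sum\alpha_k=\infty,\qquad\sum\alpha_k^2\le\sigma,\qquad\sup\epsilon_k\le\sigma,$$

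update (1) satisfies both of the following with probability at least $1-\delta$:

1) $V_k$ does not converge.
2) From some episode on, the expected return of $\pi_k$ is at most $-1/11$, although $V^*=0$.

The construction has three parts. A *bait* uses a value that lags behind its target to make an action slightly cheaper in the search than in the learned values. A *ladder* accumulates many such discrepancies. The ladders then drive an oscillation, which keeps some value lagging at all times.

We work with costs, the negatives of rewards, and with $x=-V$. Returns and search values are negated accordingly, so greedy actions minimize. Costs will lie in $[0,5]$, and we rescale at the end.

### A. The MDP

Let $m$ be the mean of $\nu$, and define the distribution $\tilde\nu_n=(\nu_n+\nu_{n+1}+\cdots)/m$. Put $u_0=1$ and $u_n=\sum_{i=1}^n\nu_iu_{n-i}$. Then $u_n$ is the probability that a walk from zero with independent steps of law $\nu$ visits $n$. For any sequence $\omega$, put

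$$\omega[n]=\sum_{i=1}^n\omega_iu_{n-i},\qquad n\ge1.$$

This transformation is linear and triangular with unit diagonal, so it is injective. Splitting according to the last point of the walk below $n$ gives the standard renewal identity

$$\tilde\nu[n]=1/m\quad\text{for all }n\ge1.\tag{9}$$

The MDP depends on a large even integer $N$, a small $\beta>0$ and a large integer $M$, chosen in that order. Put

$$p=\frac1{10N},\qquad\theta_l=\frac{2\pi l}N\quad(1\le l\le N),\qquad\varphi_j=\frac{2\pi j}3\quad(1\le j\le3).$$

Actions are free unless a cost is stated. Where we give one action only, the second is a duplicate. A *holding state* returns to itself with probability $1-\beta$ and otherwise *exits* according to a given distribution.

*Slow states.* For $j=1,2,3$, a state $Y_j$ leads to a holding state $Z_j$. Each of these six states has $M$ copies. Every start in or transition to one of them, including from $Z_j$ to itself, picks a copy uniformly. Expected returns and search values therefore depend on these copies only through the averages $y_j$ and $z_j$ of their values. All other nonterminal states are called *fast*.

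*Baits.* An *$n$-chain* for $j$ is a deterministic path of $n$ states whose last state is $Y_j$. There are two cases.

*Case 1: $\mu\ne\tilde\nu$.* Choose $n$ with $\mu[n]\ne1/m$. Bait $j$ is the first state of an $n$-chain for $j$. Put $d=1/m-\mu[n]$.

*Case 2: $\mu=\tilde\nu$.* If $\mu$ were geometric, the tails of $\nu$ would be $\lambda^{n-1}$, and then $\nu=\mu$. This is excluded. Hence $\mu_1<1$, and the distribution $\mu'_n=\mu_{n+1}/(1-\mu_1)$ differs from $\mu$.

If $\mu'[n]$ were constant in $n$, then (9) and injectivity would make $\mu'$ a multiple of $\mu$, and hence equal to it. So there are $n,n'$ and $q\in(0,1)$ with $q\mu'[n]>\mu'[n']$.

Bait $j$ is now a state with two actions. The first enters an $n$-chain for $j$ with probability $q$ and otherwise moves to $Z_j$. The second enters an $n'$-chain for $j$. Put $d=(1-\mu_1)(q\mu'[n]-\mu'[n'])$.

In both cases $0<|d|\le1$. Put $c=p^2|d|/30$ and $K=\lceil4/c\rceil$.

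*Ladders.* Define $g^l\in\mathbb R^3$ by $g^l_j=\frac23\cos(\theta_l-\varphi_j)$. For each $l$ and $j$ there is a ladder $H_0,C_1,H_1,\dots,C_K,H_K$. Writing $g^+$ and $g^-$ for the positive and negative parts of $g^l$, it is defined as follows:

- $H_0$ is a holding state. It exits to $Z_1,Z_2,Z_3$ with the probabilities in the vector $pg^+$, and otherwise to the terminal state.
- For $i\ge1$, $H_i$ is a holding state that exits to $C_i$.
- In $C_i$ the agent can *continue* to $H_{i-1}$, or *stop* at cost $ic$. Stopping leads to $Z_1,Z_2,Z_3$ with probabilities $pg^-$, to bait $j$ with probability $p^2$, and otherwise to the terminal state.

*Switches.* For each $l$ there is a state $X_l$. Here the agent can *stop* at cost 1 and terminate, or *continue* to the top $H_K$ of one of the three ladders for $l$, chosen uniformly. A holding state $O_l$ exits to $X_l$. Finally, $Z_j$ exits to $O_l$ with probability

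$$\big(1+\cos(\theta_l+\pi/4-\varphi_j)\big)/N.\tag{10}$$

*Starts.* With probability $1-p$, an episode starts in a uniformly chosen $Y_j$. Otherwise it starts in a state chosen uniformly from the fast states and the six slow states.

Every state has a free action, so $V^*=0$. Under any policy, a passage through the switches and ladders incurs at most one cost, and leads back to a bait or slow state with probability at most $3p$. Hence the MDP is episodic, and the expected total cost from any state is at most 10.

Count a stay in a holding state as one *entry*, and count copies together. The expected number of entries into each state per episode lies between positive constants that do not depend on $\beta$, $M$ or the policy. For $Y_j$ and $Z_j$ it equals $1/3+O(p)$, with an absolute constant.

### B. The Update for Small β

We call a return or search value *ideal* if it is computed with $\gamma=1$ and with absorbing holding states. Let $\bar G^{(n)}(s)$ be the expected ideal $n$-step return from $s$ under the current policy, with $\bar G^{(0)}(s)=x(s)$.

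The *target* of a non-holding state is $f(s)=\sum_n\nu_n\bar G^{(n)}(s)$. The target of a holding state is the mean, over its exit state $s'$, of

$$\sum_{n\ge0}\tilde\nu_{n+1}\bar G^{(n)}(s').\tag{11}$$

If $s'$ is holding or terminal, (11) equals $x(s')$. For other $s'$, the identity $\tilde\nu_1\nu_n+\tilde\nu_{n+1}=\tilde\nu_n$ shows that (11) equals

$$\sum_{n\ge1}\tilde\nu_n\bar G^{(n)}(s')+\frac{x(s')-f(s')}m.\tag{12}$$

So once $s'$ has reached its target, the holding state learns the $\tilde\nu$-return from $s'$.

Let $J$ be the number of fast states, and put $B=2+6J$.

*Lemma 3:* If $1-\beta^2\le\gamma\le1$ and $\max_s|x_k(s)|\le B$, then every fast state satisfies

$$x_{k+1}(s)=x_k(s)+\alpha_k\rho_k(s)\big(f_k(s)-x_k(s)+o(1)\big)+\xi_k(s).\tag{13}$$

Here $\xi_k(s)$ is a martingale difference, and $\rho_k(s)$ is the expected number of entries, multiplied by $m$ for a holding state. The averages $y_j$ and $z_j$ satisfy (13) with $\alpha_k/M$ in place of $\alpha_k$. Search values differ from the ideal ones by $o(1)$. The $o(1)$ terms vanish as $\beta\to0$, uniformly in the values, the policy, $\gamma$ and $M$.

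*Proof:* Under any plan, expected returns are bounded by $B+10$ in absolute value. Replacing $\gamma$ by one changes an expected $n$-step return by at most $n\beta^2(B+10)$. An exit occurs within $n$ steps with probability at most $n\beta$, so making the holding states absorbing changes that return by $O(n\beta)$. Since $\mu$ and $\nu$ have finite means, this proves the claim on search values. Together with (8), it proves (13) for non-holding states.

For a holding state $s$, condition on the exit time $i$. With $\gamma=1$ we obtain

$$\frac{E\{G^\nu\mid s\}-x(s)}\beta=\sum_n\nu_n\sum_{i=1}^n(1-\beta)^{i-1}\big(E\{G^{(n-i)}\}-x(s)\big),$$

where the returns on the right start from the exit distribution. Discounting adds $O(\beta)$ to this expression. The inner sum is $O(n)$, and for fixed $n$ it converges uniformly to its ideal version. By dominated convergence, the right side is $m(f(s)-x(s))+o(1)$. The expected number of visits is $1/\beta$ times the expected number of entries, so (8) gives (13).

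All copies of a slow state have the same expected return, and each receives a fraction $1/M$ of the expected visits. Averaging their updates gives the remaining claim. ■

### C. The Fast States

Fix $(y,z)\in[0,1]^6$. The *duration* of a stretch of consecutive episodes is the sum of its learning rates. We call a stretch *$\sigma$-quiet* at $(y,z)$ if $\beta\le\sigma$ and, throughout the stretch:

- the assumptions of Lemma 3 hold;
- the six slow averages are within $\sigma$ of $(y,z)$;
- $\alpha_k$, $\epsilon_k$ and all sums of consecutive $\xi_k(s)$ are at most $\sigma$ in absolute value.

A fast state *settles* in an interval $I$ if for every $\varepsilon>0$ there are $\sigma>0$ and $\tau<\infty$, independent of $M$, such that in every $\sigma$-quiet stretch its value stays within $\varepsilon$ of $I$ after duration $\tau$.

Order the fast states as follows: each chain backwards, the baits of Case 2, each ladder upwards, the $X_l$, and the $O_l$. The target and the ideal search values of a fast state depend only on slow states and on earlier fast states.

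By Lemmas 1 and 3, a state settles in an interval whenever its target does. A strict inequality between the limiting ideal search values determines the greedy action once $\sigma$ is small and $\tau$ is large. Exploration changes a target by only $O(\sigma)$. We can therefore find where the states settle by induction along this order.

In particular, every fast state settles in $[0,\infty)$. The chains and baits settle in $[0,1]$, because they involve no costs.

Call bait $j$ *active* if $d(y_j-z_j)\ge|d|/15$. Consider a free action that leads to bait $j$ with certainty. Let $S_j$ be its ideal search value, and let $L_j$ be its expected ideal $\tilde\nu$-return when later actions are greedy.

*Lemma 4:* If bait $j$ is active, then its fast states settle at single points, and at these values $L_j-S_j\ge|d|/15$.

*Proof:* By the recursion for $u$, a chain state $i$ steps before $Y_j$ settles at $z_j+u_i(y_j-z_j)$. An action that enters an $n$-chain therefore has ideal $\omega$-return

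$$z_j+\omega[n](y_j-z_j).\tag{14}$$

In Case 1, (9) and (14) give $L_j-S_j=d(y_j-z_j)$.

In Case 2, activity means that $y_j-z_j\ge1/15$. The two actions of the bait have ideal search values $z_j+q(y_j-z_j)/m$ and $z_j+(y_j-z_j)/m$. So the agent takes the first, and the bait settles at the $\nu$-return of that action.

One step earlier, the $\mu$-return of a plan is $\mu_1$ times the value of the bait, plus $1-\mu_1$ times the $\mu'$-return of the action planned there. By (14) and $q\mu'[n]>\mu'[n']$, the best plan uses the second action. Since $\tilde\nu=\mu$, we again obtain $L_j-S_j=d(y_j-z_j)$. ■

*Lemma 5:* Suppose that some bait is active. Then each $O_l$ settles in $[0,1]$, and:

1) If $g^l\cdot z\le0$, it settles in $[0,2p]$.
2) If $g^l\cdot z\ge2p$, it settles at 1, and stopping becomes the only greedy action in $X_l$.

*Proof:* Both actions in $X_l$ lead to holding or terminal states. All ideal returns of a greedy action are therefore equal, up to $o(1)$, to the minimum of 1 and the mean value of the three tops. Hence $X_l$ and $O_l$ settle in $[0,1]$.

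In state $C_i$ of ladder $j$, continuing has ideal search value $x(H_{i-1})$. Stopping has ideal search value

$$ic+pg^-\cdot z+p^2S_j,\tag{15}$$

where $S_j$ settles in $[0,1]$. The bottom state $H_0$ settles at $pg^+\cdot z$.

Suppose that $g^l\cdot z\le0$. Then $pg^+\cdot z$ is below (15) by at least $c$, for every $i$. By induction, the agent continues in every $C_i$, and every $H_i$ settles at $pg^+\cdot z\le2p$. This holds for all three ladders, which proves the first claim.

Suppose that $g^l\cdot z\ge2p$, and take a ladder whose bait is active. Since $2p^2>c+p^2$, the agent stops in $C_1$. If it stops in $C_i$, then by (12) and Lemma 4, $H_i$ settles at

$$ic+pg^-\cdot z+p^2L_j\ \ge\ (i+2)c+pg^-\cdot z+p^2S_j.$$

This exceeds the search value of stopping in $C_{i+1}$ by at least $c$. By induction, the agent stops everywhere on this ladder, and its top settles at a value of at least $Kc\ge4$. The other two tops settle in $[0,\infty)$. Continuing in $X_l$ thus has a limiting search value of at least $4/3$, so the agent stops there. ■

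### D. The Slow States

Write

$$z_j=\bar z+\operatorname{Re}(\zeta e^{-\mathrm i\varphi_j}),\qquad y_j=\bar y+\operatorname{Re}(\upsilon e^{-\mathrm i\varphi_j}),$$

with $\bar z,\bar y$ real and $\zeta,\upsilon$ complex. With $\psi=\arg\zeta$, we have $g^l\cdot z=|\zeta|\cos(\theta_l-\psi)$.

Suppose that $|\zeta|\ge1/5$ and that some bait is active. Then at most two indices $l$ satisfy $0<g^l\cdot z<2p$. By Lemma 5 and (10), the target of $Z_j$ settles within $O(1/N)$ of

$$\begin{aligned}\Phi_j(z)&=\frac1{2\pi}\int_{\psi-\pi/2}^{\psi+\pi/2}\big(1+\cos(\theta+\pi/4-\varphi_j)\big)\,d\theta\\&=\frac12+\frac1\pi\cos(\psi+\pi/4-\varphi_j).\end{aligned}$$

The target of $Y_j$ is $z_j$. We are led to the system

$$\dot y=z-y,\qquad\dot z=m(\Phi(z)-z),\tag{16}$$

whose vector field we denote by $\Psi$.

*Lemma 6:* There are a compact set $\mathcal K\subset[0,1]^6$, a point $v_0\in\mathcal K$ and an $\varepsilon_1\in(0,1/30)$, depending only on $m$, such that:

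1) On $\mathcal K$ we have $|\zeta|\ge1/5$, $\max_j(y_j-z_j)\ge1/15$ and $\min_j(y_j-z_j)\le-1/15$. In particular, some bait is active.
2) Let $v_{k+1}=v_k+h_k(\Psi(v_k)+b_k)+\xi_k$ with $h_k>0$. Suppose that $h_k$, $b_k$ and all sums of consecutive $\xi_k$ are at most $\varepsilon_1$ in maximum norm until the sequence leaves $\mathcal K$. Then it never leaves $\mathcal K$.

*Proof:* Put $r=1/(\pi\sqrt2)$. System (16) gives $\dot{\bar z}=m(1/2-\bar z)$, $\dot{\bar y}=\bar z-\bar y$, $\dot\upsilon=\zeta-\upsilon$ and

$$\dot\zeta=\mathrm im\zeta+m(1+\mathrm i)(r-|\zeta|)\,\zeta/|\zeta|.$$

Thus $|\zeta|$ has derivative $m(r-|\zeta|)$. The difference $\chi=\upsilon-\zeta/(1+\mathrm im)$ satisfies $\dot\chi=-\chi+O(|r-|\zeta||)$. So the circle

$$\Gamma=\{\bar y=\bar z=1/2,\ |\zeta|=r,\ \chi=0\}$$

is an exponentially stable periodic orbit in $(0,1)^6$.

On $\Gamma$ we have $|\upsilon-\zeta|=rm/\sqrt{1+m^2}\ge1/(2\pi)$. Among three equally spaced angles, one has cosine at least $1/2$ and one has cosine at most $-1/2$. Since $r>1/5$ and $1/(4\pi)>1/15$, the first claim holds on a compact neighborhood $\mathcal K$ of $\Gamma$. Take $v_0\in\Gamma$.

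By stability, there is a $\Delta>0$ such that solutions starting within $\Delta$ of $\Gamma$ stay at distance at least $\Delta$ from the complement of $\mathcal K$. After some time $t_1$, they all stay within $\Delta/2$ of $\Gamma$.

Divide the sequence into blocks on which the $h_k$ sum to between $t_1$ and $t_1+1$. The field $\Psi$ is Lipschitz on $\mathcal K$. For small $\varepsilon_1$, Gronwall's inequality therefore keeps each block within $\Delta/2$ of the solution with the same starting point. Each block stays in $\mathcal K$ and ends within $\Delta$ of $\Gamma$, and the second claim follows by induction. ■

*Proof of Theorem 4:* Initialize the copies of the slow states according to $v_0$, and the fast states at zero. We first choose the parameters, then bound the noise, and then follow the process.

Take $N$ large and $\varepsilon_2$ small in terms of $\varepsilon_1$ and $m$. This fixes $J$ and $B$. At each point of $\mathcal K$, Lemma 5 supplies a quietness parameter of at most $\varepsilon_2$, and a duration after which its conclusions hold with accuracy $\varepsilon_2$. Around each point, take the open ball in maximum norm whose radius is half that parameter. Finitely many of these balls cover $\mathcal K$. Let $\sigma_0$ be the smallest of their parameters and $\tau_0$ the largest of their durations.

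Choose $\beta\le\sigma_0$ so that the $o(1)$ terms of Lemma 3 are at most $\varepsilon_2$, and put $\gamma_0=1-\beta^2$. Let $h_k=\alpha_k/(3M)$. While the values are bounded by $B$ and the slow averages lie in $\mathcal K$, both their expected increments and $h_k\Psi$ are bounded by $C\alpha_k/M$, with $C$ independent of $M$. Choose $M$ so that $C(\tau_0+1)/M\le\sigma_0/4$. This fixes the MDP.

Let $k^*$ be the first episode at which $\max_s|x_k(s)|>B$ or the slow averages lie outside $\mathcal K$. For $k<k^*$, the noise of each individual state has conditional variance $O(\alpha_k^2)$. By Doob's inequality, we can choose $\sigma$ so small that, with probability at least $1-\delta$, all sums of consecutive noise terms before $k^*$ are at most $\sigma_0/4$ in absolute value. We also take $\sigma$ so small that $\alpha_k,\epsilon_k\le\sigma_0$ and all effective learning rates are at most one. From now on we work on this event.

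Before $k^*$, the slow averages move by at most $\sigma_0/2$ in any stretch of duration at most $\tau_0+1$. So after the initial duration $\tau_0$, each episode is preceded by a stretch of duration at least $\tau_0$ that is quiet at the center of one of our balls. The target of $Z_j$ is then within $O(1/N+\varepsilon_2)$ of $\Phi_j(z)$.

The slow states have $1/3+O(p)$ expected entries. By Lemma 3, their averages obey the recursion of Lemma 6 with $b_k=O(1/N+\varepsilon_2)$, where the constant depends only on $m$. The discrepancy during the initial duration totals at most $\sigma_0/2$, and we include it in the noise. By the choice of $N$ and $\varepsilon_2$, Lemma 6 applies. If $k^*$ is finite, the slow averages are therefore still in $\mathcal K$ at $k^*$.

The deviation of a copy from its average obeys the recursion of Lemma 1 with target zero, so it is at most one. In absolute value, the target of a fast state is at most 5 plus the largest absolute value among the slow averages and the earlier fast states. By Lemma 1 and induction, the $i$-th fast state is bounded by $1+6i$. So all values are still bounded by $B$ at $k^*$. We conclude that $k^*=\infty$.

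Suppose that the slow averages converged. The limit would lie in $\mathcal K$, so for some $j$ we would have $z_j-y_j\ge1/15>2\varepsilon_1$ in the limit. Since $\sum h_k=\infty$ and the noise sums are bounded, $y_j$ would tend to infinity. This contradiction proves the first claim.

An episode that starts in a uniformly chosen $Y_j$ reaches a uniformly distributed $X_l$, by (10). This takes expected time $1+2/\beta$, independently of $l$, so the expected discount factor on arrival is at least $1-3\beta$. After the initial duration, stopping is the only greedy action in at least $N/2-3$ of the states $X_l$. The expected cost of an episode is therefore at least

$$(1-p)(1/2-3/N)(1-\sigma_0)(1-3\beta).$$

This is at least $5/11$ for large $N$ and small $\varepsilon_2$. Dividing all costs and initial values by 5 proves the second claim. ■

The special initial values are not essential. Adding $\gamma V_0(s')-V_0(s)$ to the rewards produces the same policies from an all-zero table [15].

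Some lower bound on $\gamma$ is needed, however. A greedy action always has an optimal action value within $2\gamma\|V-V^*\|$ of the best one. For $\gamma<1$, the expected greedy $n$-step return is therefore within

$$\Big(\gamma^n+(1-\gamma^n)\frac{2\gamma}{1-\gamma}\Big)\|V-V^*\|$$

of $V^*$. For $\gamma<1/3$, the proof of Theorem 2 then gives convergence for every pair of horizons.

We can now state the main theorem.

*Theorem 5:* For horizons $\mu$ and $\nu$, the following are equivalent:

1) Update (1) converges to $V^*$ with probability one in every finite episodic MDP, for all initial values, whenever $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ and $\epsilon_k\to0$.
2) $\mu_n=\nu_n=(1-\lambda)\lambda^{n-1}$ for some $\lambda\in[0,1)$ and all $n\ge1$.

The equivalence also holds if the first statement is restricted to $\gamma=1$, or to $\gamma<1$.

*Proof:* Theorem 2 shows that the second statement implies the first. If the second fails, apply Theorem 4 with $\alpha_k=\epsilon_k=1/(k+k_0)$ and $k_0$ large. It refutes the first statement for every $\gamma\in[\gamma_0,1]$. ■

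## V. Conclusion

Among all search and return horizons with finite mean, exactly one family makes Model-Based TD-Learning for Control converge on every finite episodic problem. Its members learn with TD(λ) and search for the best λ-return. They converge online under the usual conditions on the learning rates. For every other pair, however close to this family, a finite MDP can amplify the discrepancy into a permanent oscillation with a fixed loss per episode.

Our counterexamples are large and need a discount factor close or equal to one. We have not determined the critical discount factor of a given pair. Horizons with infinite mean, which include Monte Carlo returns, also remain outside the classification.

## References

[1] R. S. Sutton, "Learning to predict by the methods of temporal differences," *Machine Learning*, vol. 3, pp. 9–44, 1988.

[2] H. van Hasselt and M. A. Wiering, "Convergence of model-based temporal difference learning for control," in *Proc. IEEE ADPRL*, 2007.

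[3] G. Tesauro, "Practical issues in temporal difference learning," *Machine Learning*, vol. 8, pp. 257–277, 1992.

[4] J. Baxter, A. Tridgell, and L. Weaver, "Learning to play chess using temporal differences," *Machine Learning*, vol. 40, pp. 243–263, 2000.

[5] Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor, "Beyond the one-step greedy approach in reinforcement learning," in *Proc. ICML*, 2018.

[6] Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor, "Multiple-step greedy policies in approximate and online reinforcement learning," in *Proc. NeurIPS*, 2018.

[7] M. Bhardwaj, S. Choudhury, and B. Boots, "Blending MPC & value function approximation for efficient reinforcement learning," in *Proc. ICLR*, 2021.

[8] Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor, "How to combine tree-search methods in reinforcement learning," in *Proc. AAAI*, 2019.

[9] A. Winnicki and R. Srikant, "On the convergence of policy iteration-based reinforcement learning with Monte Carlo policy evaluation," in *Proc. AISTATS*, 2023.

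[10] J. N. Tsitsiklis, "On the convergence of optimistic policy iteration," *Journal of Machine Learning Research*, vol. 3, pp. 59–72, 2002.

[11] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[12] O. Oliviers and G. Vinnicombe, "Exploring starts are not enough: Counterexamples and a fix for Monte Carlo exploring starts," arXiv:2606.15247, 2026.

[13] Y. Chen, "Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration," arXiv:2606.15978, 2026.

[14] R. H. Strotz, "Myopia and inconsistency in dynamic utility maximization," *Review of Economic Studies*, vol. 23, pp. 165–180, 1955.

[15] E. Wiewiora, "Potential-based shaping and Q-value initialization are equivalent," *Journal of Artificial Intelligence Research*, vol. 19, pp. 205–208, 2003.
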